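# The Price of Stable Variable Importance: Detection Boundaries across Multi-source Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exposure has stable importance if one shared model of its effect improves prediction in each of $M$ heterogeneous sources, with every source adjusting for confounders in its own way. Wang, Si, Guo and Liu (2024) introduced a measure of this property, MIMAL, and justified inference for it under the learning rates used for a single source. We determine how large this measure must be before any method can distinguish it from zero, and find that each additional source changes the minimax exponent. For a binary exposure, a bounded outcome, a confounder with $k$ levels and $n$ observations per source, the detection boundary is of exact order
$$
\min\Big\{1,\ \frac kn\Big(\frac{n\wedge k}{k^2}\Big)^{1/(4M+4)}\Big\}.
$$
Detecting a small fixed importance therefore takes $k^{(4M+2)/(4M+3)}$ observations per source. For a $d$-dimensional confounder and Hölder smoothness $s\le 1$ with $s<d/4$, the boundary is $n^{-(4M+4)s/\{4s+(2M+1)d\}}$. With about $\log k$ sources, detection is as hard as learning the regression functions, up to logarithmic factors. These effects occur under arbitrarily mild covariate shift and disappear without it. Our optimal test fits no nuisance model and does not need unique adversarial weights.

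**Keywords:** Stable association; Nonparametric variable importance; Covariate shift; Minimax testing; Group distributionally robust learning.

## 1 Introduction

### 1.1 Background and motivation

An association between an exposure $X$ and an outcome $Y$ is more credible when the same pattern appears in several hospitals, cohorts or regions. Such sources differ both in the distribution of the confounders $Z$ and in how $Z$ affects $Y$. Wang et al. (2024) accommodate these differences through the MIMAL measure $I_X^*$. It is the largest predictive gain that a shared function of $(X,Z)$ can secure in all sources at once, when each source has its own adjustment for $Z$.

The first scientific question about this measure is whether it is zero. The normal approximation of Wang et al. degenerates at that point, so they widen their interval by a term of order $n^{-1/2}$. They also assume unique adversarial weights and nuisance estimates with error $o_p(n^{-1/4})$.

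That rate is the one familiar from single-source inference, which suggests that stability comes at no extra statistical cost. A sufficient condition cannot settle the matter, however. We ask how much stable importance is detectable by the best possible procedure, and how the answer depends on the number of sources.

### 1.2 Related works

Our analysis connects three lines of research.

**Variable importance and maximin effects.** Williamson et al. (2023) developed inference for single-source importance with general learners, and Lundborg et al. (2024) studied tests of its null hypothesis. Meinshausen and Bühlmann (2015) introduced maximin effects, for which Guo (2024) gave inference in linear models. Wang et al. (2024) combined the two notions. These works do not give lower bounds for detecting stable importance.

**Conditional independence testing.** Shah and Peters (2020) showed that testing is impossible with an unrestricted continuous confounder. Neykov et al. (2021) obtained minimax rates under smoothness. The closest result to ours is that of Canonne et al. (2018). For binary $X,Y$ and $k$ strata, they proved that testing conditional independence at total variation distance $\varepsilon$ takes
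$$
\max\{k^{1/2}\varepsilon^{-2},\ \min(k^{7/8}\varepsilon^{-1},\,k^{6/7}\varepsilon^{-8/7})\}
$$
observations, up to constants. The last two terms reappear in our Theorem 1 at $M=1$, and our contribution concerns $M\ge2$. We borrow from them the use of weighted unbiased statistics within strata. We also follow them in hiding rare informative strata among frequent uninformative ones, a device that goes back to Batu et al. (2013) and Valiant (2011).

**Lower bounds with rough nuisance functions.** Random bump alternatives are classical (Ingster and Suslina, 2003). Robins et al. (2009) perturbed two nuisance functions jointly, and Aronow and Lopatto (2026) studied variance estimation under rough designs. The duality between moment matching and polynomial approximation is used, among others, by Lepski et al. (1999) and Wu and Yang (2016). Blanchard et al. (2018) applied moment matching to convex null hypotheses.

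### 1.3 Our results and contributions

We find the detection boundary of $I_X^*$, up to constant factors, for every fixed number of sources. Theorem 1 treats a discrete confounder and places no structure on the regression functions. The sample size needed to detect a small fixed importance is of order $k^{6/7}$ for one source, $k^{10/11}$ for two, $k^{14/15}$ for three, and so on. Theorem 2 gives the corresponding exponents for continuous confounders with smoothness $s\le1$.

Theorem 3 lets $M$ grow. With logarithmically many sources, the boundary reaches the learning error $k/n$ up to logarithmic factors. The $n^{-1/4}$ condition then becomes necessary, to that precision, for intervals of root-$n$ length at the null. For any fixed $M$ it can be relaxed by a power of $n$, which Corollary 1 identifies.

The mechanism is algebraic. Source-specific adjustment and covariate shift together turn the null hypothesis into a polynomial equation of degree $M+1$ in each stratum. We show that a violation can be made invisible in all strata with fewer than $2M+2$ observations. A simple rule attains this limit: compute the sample covariance in each stratum, and discard the strata that some source has not visited.

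### 1.4 Outline of the Paper

Section 2 defines the problem and Section 3 constructs the test. Section 4 states the results and explains their proofs. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Setup and Framework

Write $[M]=\{1,\dots,M\}$ and $a\wedge b=\min(a,b)$, and let $\Delta^M$ be the probability simplex. The sources are independent. Source $m$ supplies $n$ independent copies of $(Y,X,Z)\sim\mathbb P^{(m)}$, where $X\in\{-1,1\}$ and $|Y|\le1$.

Let $p_m(x,z)$ and $p_m(z)$ be the densities of $(X,Z)$ and $Z$. Densities and integrals in $z$ refer to counting measure for discrete $Z$ and to Lebesgue measure otherwise. We set $0/0=0$.

### 2.1 Stable importance with confounding adjustments

Let $b_m(z)=\mathbb E^{(m)}(Y\mid Z=z)$. Under squared loss, the measure of Wang et al. (2024) is
$$
I_X^*=\sup_{f,g_1,\dots,g_M}\ \min_{m\in[M]}\ \mathbb E^{(m)}\Big[\{Y-b_m(Z)\}^2-\{Y-f(X,Z)-g_m(Z)\}^2\Big],
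$$
where we let $f$ and the $g_m$ range over square-integrable functions. Thus $0\le I_X^*\le1$. Define
$$
\gamma_m(z)=p_m(z)\operatorname{Cov}^{(m)}(X,Y\mid Z=z),\qquad v_m(z)=p_m(z)\operatorname{Var}^{(m)}(X\mid Z=z),
$$
and put $\gamma_q=\sum_mq_m\gamma_m$ and $v_q=\sum_mq_mv_m$ for $q\in\Delta^M$.

Every $f$ has the form $x\tau(z)+f_0(z)$. After optimizing $g_m$, the reward in source $m$ is $\int(2\tau\gamma_m-\tau^2v_m)$. This is concave in $\tau$, so the minimax theorem (Sion, 1958) gives
$$
I_X^*=\min_{q\in\Delta^M}V(q),\qquad V(q)=\int\frac{\gamma_q^2}{v_q}.\tag{1}
$$
The best effect function for the mixture $q$ is $\tau_q=\gamma_q/v_q$. By (1), the null hypothesis $I_X^*=0$ says that
$$
\gamma_q=0\ \text{ almost everywhere, for some } q\in\Delta^M.\tag{2}
$$
The weights $q$ are unknown and need not be unique.

**Assumption 1 (Overlap).** For a fixed $\kappa>1$, we have $p_m(x,z)\le\kappa\,p_l(x',z)$ for all $m,l,x,x',z$.

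This combines the overlap condition of Wang et al. with positivity of the exposure. It gives $\operatorname{Var}^{(m)}(X\mid Z)\ge1/\kappa$, and hence
$$
\kappa^{-2}\max_mp_m(z)\le v_q(z)\le\sum_mq_mp_m(z).\tag{3}
$$

### 2.2 The detection boundary

Fix $\alpha\in(0,1/2]$. For a model $\mathcal P$, the detection boundary $\varepsilon_n^*(\mathcal P)$ is the infimum of those $\varepsilon>0$ for which some possibly randomized test $\psi$ satisfies
$$
\sup_{\mathcal P:\ I_X^*=0}\mathbb E\psi+\sup_{\mathcal P:\ I_X^*\ge\varepsilon}\mathbb E(1-\psi)\le\alpha .
$$
An empty supremum is zero, so $\varepsilon_n^*\le1$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ may depend on $M,\kappa,\alpha$ and on the parameters $s,d,L$ of Section 4.2. They do not depend on $n$, $k$ or the distributions.

## 3 Method

### 3.1 Removing the bias of source-specific adjustment

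Partition the range of $Z$ into cells $B_1,\dots,B_k$. Consider a sample from each source whose size is Poisson with mean $n/6$. Let $N_{mj}$ be the number of observations from source $m$ in $B_j$, and define
$$
\lambda_{mj}=\mathbb EN_{mj},\qquad\lambda_j=\sum_m\lambda_{mj},\qquad\mu_{mj}=\lambda_{mj}\operatorname{Cov}^{(m)}(X,Y\mid Z\in B_j).
$$
Cells with $\lambda_j=0$ are ignored. Let $\mu_j=(\mu_{mj})_{m\in[M]}$. When the cells are the levels of a discrete $Z$, (2) says that $q^\top\mu_j=0$ for every $j$.

In the spirit of Mantel and Haenszel (1959), let $S_{mj}$ be $N_{mj}$ times the unbiased sample covariance of $X$ and $Y$ in that source and cell. Set $S_{mj}=0$ if $N_{mj}\le1$. Then
$$
\mathbb ES_{mj}=(1-e^{-\lambda_{mj}})\,\mu_{mj}.\tag{4}
$$
Under covariate shift, the attenuation factor varies with both $m$ and $j$, so it destroys the cancellation in (2).

The factor is, however, exactly the probability that source $m$ visits the cell. We therefore define
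$$
U_{mj}=S_{mj}\,\mathbf 1\{N_{lj}\ge1\text{ for all }l\in[M]\}.\tag{5}
$$
All coordinates of $U_j=(U_{mj})_{m\in[M]}$ are now attenuated by the same factor $\omega_j=\prod_l(1-e^{-\lambda_{lj}})$. The cancellation is restored without estimating any density ratio.

### 3.2 The test

> **Algorithm 1 (Test of stable importance).**
>
> **Input:** the $M$ samples, a partition $B_1,\dots,B_k$, and a threshold $t$.
>
> 1. In each source, draw three independent Poisson$(n/6)$ integers and form three disjoint folds of these sizes. If some source has too few observations, do not reject.
> 2. Compute $U_j$ from the first folds and $U_j'$ from the second folds, using (5).
> 3. Set $w_j=1/(1+N_j'')$, where $N_j''$ counts the observations in $B_j$ from all third folds.
> 4. Reject if $\min_{q\in\Delta^M}T(q)>t$, where $T(q)=\sum_jw_j(q^\top U_j)(q^\top U_j')$.

The last step minimizes a quadratic form in $M$ variables. The first step fails with probability at most $Me^{-n/6}$, by a Chernoff bound. In the analysis we draw the folds from infinite samples and add this probability to the type II error. Quantities from different sources, folds and cells are then independent.

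**Proposition 1 (Finite-sample level).** *Suppose $Z\in[k]$, with one cell per level, and let $t=24\sqrt{(k\wedge Mn)/\alpha}$. Whenever $I_X^*=0$, Algorithm 1 rejects with probability at most $\alpha/2$. This holds for all $n,k,M$ and without Assumption 1.*

## 4 Theoretical Analysis

### 4.1 Setup with discrete $Z$

We begin with two lemmas that hold for any partition. Let $\delta_j(q)=q^\top\mu_j/\lambda_j\in[-1,1]$.

**Lemma 1 (Common attenuation).** *We have $\mathbb EU_j=\omega_j\mu_j$ and $\operatorname{Var}(S_{mj})\le12\lambda_{mj}$. Under Assumption 1, $\operatorname{Var}(U_{mj})\le C\lambda_j(\lambda_j\wedge1)^M$.*

**Lemma 2 (Uniformity over the adversarial weights).** *Under Assumption 1, $G(q)=\mathbb ET(q)$ satisfies*
$$
G(q)\asymp\sum_j(\lambda_j\wedge1)^{2M+1}\lambda_j\,\delta_j(q)^2.\tag{6}
$$
*Let $\mathcal N=\sum_j(\lambda_j\wedge1)^{2M+2}$. With probability at least $1-\alpha/4$,*
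$$
|T(q)-G(q)|\le\tfrac12G(q)+C(1+\sqrt{\mathcal N})\qquad\text{for all }q\in\Delta^M .
$$

A cell contributes to $T$ only if it holds at least $2M+2$ observations, which may seem wasteful. The next lemma shows that cells with fewer observations can be useless.

Take $Y\in\{-1,1\}$, and describe a stratum by $\theta=(u_m,e_m,\beta_m,a_m)_{m\in[M]}\in\mathbb R^{4M}$. The expected count of $(X,Y)=(x,y)$ in source $m$ is
$$
\tfrac14\,(u_m+xe_m+y\beta_m+xy\,a_m).\tag{7}
$$
The stratum has size $u_m$, and its size times its covariance is
$$
\Gamma_m(\theta)=a_m-e_m\beta_m/u_m .
$$
Fix $\eta\in(0,1/8]$ with $(1+\eta)(1+2\eta)/(1-\eta)\le\kappa$, and let
$$
\mathcal B=\{\theta:\ 1\le u_m\le1+\eta,\ e_m=\eta,\ |\beta_m|\le\eta,\ |a_m|\le\eta\text{ for all }m\},
$$
$$
\mathcal B_0=\Big\{\theta\in\mathcal B:\ \sum_m\Gamma_m(\theta)=0\Big\}.
$$

**Lemma 3 (Matching $2M+1$ moments).** *There are probability measures $\nu_0$ on $\mathcal B_0$ and $\nu_1$ on $\mathcal B$ such that:*

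1. *all their moments of total degree at most $2M+1$ agree;*
2. *they give $u$ the same law, and both are invariant under $(\beta,a)\mapsto(-\beta,-a)$;*
3. *the matrix $\int\Gamma\Gamma^\top d\nu_1$ is positive definite.*

To see where $2M+1$ comes from, note that adjustment puts one denominator $u_m$ into the null equation for each source. Clearing the denominators gives a polynomial $F$ of degree $M+1$. A nonnegative polynomial that vanishes on the null must be divisible by $F^2$. Hence no nonzero one has degree below $2M+2$, and convex separation turns this fact into the two priors.

Let $\mathcal P_k$ consist of all sources with $Z\in[k]$ that satisfy Assumption 1.

**Theorem 1.** *Fix $M\ge1$ and $\kappa>1$. If $n\wedge k$ is sufficiently large, then*
$$
\varepsilon_n^*(\mathcal P_k)\asymp r_M(n,k):=\min\Big\{1,\ \frac kn\Big(\frac{n\wedge k}{k^2}\Big)^{1/(4M+4)}\Big\}.
$$
*Algorithm 1, with the threshold of Proposition 1, attains this rate.*

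For $n\le k$, the boundary tends to zero exactly when $n\gg k^{(4M+2)/(4M+3)}$. For $n\ge k$, it is $k^{1-1/(4M+4)}/n$. The number of sources thus matters even when the average stratum is large, because the stable association may lie in rare strata.

**Corollary 1 (Interval estimation).** *Fix $M$ and $\alpha\le1/6$, and let $k=k_n\to\infty$. The following are equivalent.*

1. *For some $C$ and all large $n$, there is an interval that covers $I_X^*$ with probability at least $1-\alpha$ throughout $\mathcal P_k$, and has length at most $Cn^{-1/2}$ with probability at least $1-\alpha$ whenever $I_X^*=0$.*
2. *$k=O\big(n^{(2M+2)/(4M+3)}\big)$.*

**Remark 1.** Learning $k$ conditional means has worst-case squared error of order $k/n$. In this model, the $o_p(n^{-1/4})$ condition of Wang et al. therefore corresponds to $k=o(n^{1/2})$. The exact exponents in Corollary 1 are $4/7,\ 6/11,\ 8/15,\dots$, and they decrease to $1/2$.

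### 4.2 Extension to continuous $Z$

**Assumption 2 (Smoothness).** The confounder lies in $[0,1]^d$ and $\kappa^{-1}\le p_m(z)\le\kappa$. For fixed $s\in(0,1]$ and $L>0$, every baseline $b_m$ and every mixture effect $\tau_q$ is $s$-Hölder with constant $L$.

This is a smoothness counterpart of the assumption in Wang et al. that the baselines and the optimal model for every mixture can be learned. The covariate densities need not be continuous. Let $\mathcal P_{s,d}$ be the model defined by Assumptions 1 and 2.

**Theorem 2.** *Fix $M\ge1$ and $\kappa>1$. For all sufficiently large $n$,*
$$
\varepsilon_n^*(\mathcal P_{s,d})\asymp
\begin{cases}
n^{-4s/(4s+d)},& s\ge d/4,\\[3pt]
n^{-(4M+4)s/\{4s+(2M+1)d\}},& s<d/4.
\end{cases}
$$
*Algorithm 1 attains this rate on a regular partition into cubes.*

For $s\ge d/4$ the boundary is the classical one for signal detection. For $s<d/4$ the exponent decreases strictly with each added source, toward $2s/d$. This second regime includes Lipschitz functions of five or more confounders.

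### 4.3 Extension to a growing number of sources

Lemma 3 gives no control of its constants as $M$ grows. The next lemma matches fewer moments, at a cost that is only polynomial in $M$. Let $\mathcal K=\{r\theta:0\le r\le1,\ \theta\in\mathcal B\}$, and define $\mathcal K_0$ from $\mathcal B_0$ in the same way. Let $\theta^*$ have coordinates $(1,\eta,0,\eta)$ in every source, so that its effect is identical across sources.

**Lemma 4.** *Let $\vartheta=\eta^2/(1000M^5)$. There are probability measures $\nu_0$ on $\mathcal K_0$ and $\nu_1$ on $\mathcal K$ whose moments of degree at most $M-1$ agree, with $\nu_1(\{\vartheta\theta^*\})\ge2/3$.*

**Theorem 3.** *There are constants $c,C$ depending only on $\kappa$ and $\alpha$ such that, for all $M\ge1$, $k\ge C$ and $n\ge C\log(2M)$,*
$$
\frac c{M^5}\min\Big\{1,\frac{k^{1-1/M}}n\Big\}\ \le\ \varepsilon_n^*(\mathcal P_k)\ \le\ \min\Big\{1,\frac{CMk}n\Big\}.
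$$

In particular, if $\log k\le M\le(\log k)^{O(1)}$, the boundary is $\min(1,k/n)$ up to logarithmic factors. Testing then has no polynomial advantage over learning. By the proof of Corollary 1, intervals of root-$n$ length at the null then require $k\le n^{1/2}(\log k)^{O(1)}$.

### 4.4 The role of covariate shift

All our lower bounds hold for every fixed $\kappa>1$, however close to one. The answer changes when the confounder has exactly the same law in all sources.

**Proposition 2.** *Fix $M$, and restrict $\mathcal P_k$ or $\mathcal P_{s,d}$ to sources with $p_1(z)=\dots=p_M(z)$. Then the detection boundary has the order given by Theorem 1 or Theorem 2 at $M=1$.*

**Remark 2.** Deciding whether $X$ matters in every source separately is also possible at the single-source rate: run the $M=1$ test in each source and reject if all of them reject. The additional cost comes from requiring a shared pattern of effect.

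**Remark 3.** Suppose $Y\in\{0,1\}$ and $1/4\le b_m\le3/4$. Under Assumption 1, the measure defined by the logistic log-likelihood is within constant factors of $I_X^*$ (Appendix D). Our lower-bound distributions satisfy these conditions after recoding $Y$. Theorems 1–3 therefore hold for the logistic measure as well.

## 5 Conclusion and Discussion

Stable variable importance is harder to detect than single-source importance, and we have determined by how much. With discrete or rough confounding under covariate shift, every source adds two to the number of observations that an informative stratum must contain. This produces a different minimax exponent for each $M$, and logarithmically many sources remove the polynomial gap between testing and learning.

Several questions remain open. Theorem 2 covers $s\le1$ and uses knowledge of $s$ and $L$. For $s>1$, local polynomial adjustment may lead to different exponents. Theorem 3 leaves a gap that is polynomial in $M$. We have treated binary exposures only. Finally, the threshold in Proposition 1 is conservative, and a sharper calibration would be needed in practice.

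## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM*, 60.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.*, 12.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

Guo, Z. (2024). Statistical inference for maximin effects: identifying stable associations across multiple studies. *J. Amer. Statist. Assoc.*, 119.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

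Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.*, 52.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.*, 22.

Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.*, 43.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.*, 49.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

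Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.*, 40.

Wang, Z., Si, N., Guo, Z. and Liu, M. (2024). Inference for stable variable importance across multi-source domains via adversarial learning. arXiv:2409.07380.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.*, 118.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62.

## Appendix A. Upper bounds

### A.1 Proof of Lemma 1

Write $N=N_{mj}$ and $S=S_{mj}$. Given $N\ge2$, the ratio $S/N$ is a U-statistic with kernel $(X-X')(Y-Y')/2$. The kernel is bounded by 2, and its mean is the covariance in the cell. Since $\mathbb E[N\mathbf 1\{N\ge2\}]=\lambda_{mj}(1-e^{-\lambda_{mj}})$, we obtain (4).

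Moreover, $\operatorname{Var}(S\mid N)\le8N$ and
$$
\operatorname{Var}\{\mathbb E(S\mid N)\}\le\operatorname{Var}(N-\mathbf 1\{N=1\})\le4\lambda_{mj}.
$$
Thus $\operatorname{Var}(S)\le12\lambda_{mj}$.

We have $U_{mj}=SJ$, where $J=\prod_{l\ne m}\mathbf 1\{N_{lj}\ge1\}$ is independent of $S$. With (4), this gives $\mathbb EU_{mj}=\omega_j\mu_{mj}$.

If $\lambda_j\le1$, use $S^2\le8N(N-1)$ and $\mathbb EJ\le\lambda_j^{M-1}$ to get $\mathbb EU_{mj}^2\le8\lambda_j^{M+1}$. If $\lambda_j>1$, overlap gives $\lambda_{lj}\ge\lambda_j/(M\kappa)$ for all $l$, so
$$
\operatorname{Var}(U_{mj})\le\operatorname{Var}(S)+\mathbb P(J=0)(\mathbb ES)^2\le12\lambda_j+Me^{-\lambda_j/(M\kappa)}\lambda_j^2\le C\lambda_j.\qquad\square
$$

### A.2 Proof of Proposition 1

Take $q$ as in (2). Given that all sources visit cell $j$, the $S_{mj}$ are independent, and by (4) they have means $\mu_{mj}$. Since $q^\top\mu_j=0$,
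$$
\mathbb E(q^\top U_j)^2=\omega_j\sum_mq_m^2\operatorname{Var}(S_{mj}\mid N_{mj}\ge1)\le\sum_mq_m^2\operatorname{Var}(S_{mj})\le12\lambda_j .
$$
The first inequality uses $\omega_j\le\mathbb P(N_{mj}\ge1)$ and the law of total variance.

For $N\sim\mathrm{Poisson}(\lambda)$ and $i\ge1$, direct summation gives
$$
\mathbb E\big[\{(N+1)\cdots(N+i)\}^{-1}\big]\le\lambda^{-i}.\tag{8}
$$
Hence $\mathbb Ew_j^2\le\min(1,2\lambda_j^{-2})$. The summands of $T(q)$ are independent and centered, so
$$
\mathbb ET(q)^2\le288\sum_j(\lambda_j\wedge1)^2\le288\,(k\wedge Mn).
$$
Rejection implies $T(q)>t$, and Chebyshev's inequality completes the proof. $\square$

### A.3 Proof of Lemma 2

Let $\bar w_j=\mathbb Ew_j=(1-e^{-\lambda_j})/\lambda_j$. Then $G(q)=\sum_j\bar w_j\omega_j^2(q^\top\mu_j)^2$. Since $\bar w_j\asymp(\lambda_j\wedge1)/\lambda_j$ and $\omega_j\asymp(\lambda_j\wedge1)^M$, we obtain (6).

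By (8), $\mathbb Ew_j^2\le C\bar w_j^2$. The Poisson Poincaré inequality $\operatorname{Var}f(N)\le\lambda\,\mathbb E\{f(N+1)-f(N)\}^2$, together with (8) for $i=4$, gives $\operatorname{Var}(w_j)\le6\lambda_j^{-3}$.

Put $\xi_j=U_j-\omega_j\mu_j$, define $\xi_j'$ likewise, and let
$$
\zeta_j=w_j(\xi_j+\xi_j')+(w_j-\bar w_j)\omega_j\mu_j .
$$
These vectors are centered and independent over $j$. The preceding bounds and Lemma 1 give $\operatorname{Var}(\zeta_{mj})\le C\bar w_j$. We have
$$
T(q)-G(q)=\sum_j\omega_j(q^\top\mu_j)(q^\top\zeta_j)+\sum_jw_j(q^\top\xi_j)(q^\top\xi_j').
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the span of the $M$ deterministic vectors $(\bar w_j^{1/2}\omega_j\mu_{mj})_j$. By Cauchy–Schwarz, the first sum is at most $\sqrt{G(q)}\,A_1$ in absolute value, where
$$
A_1=\max_m\big\|\Pi(\zeta_{mj}/\bar w_j^{1/2})_j\big\|_2,\qquad\mathbb EA_1^2\le CM\operatorname{tr}\Pi\le CM^2 .
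$$
The second sum is at most $A_2=\max_{m,l}|\sum_jw_j\xi_{mj}\xi_{lj}'|$ in absolute value. Independence and Lemma 1 give $\mathbb EA_2^2\le C\mathcal N$.

Neither $A_1$ nor $A_2$ depends on $q$. The claim follows from Markov's inequality and $\sqrt G\,A_1\le(G+A_1^2)/2$. $\square$

### A.4 Upper bound in Theorem 1

By (1) and (3), $nV(q)/6\le M\kappa^2\sum_j\lambda_j\delta_j(q)^2$. Let
$$
\lambda_0=\{(n\wedge k)/k^2\}^{1/(4M+4)}\le1,
$$
and suppose that $I_X^*\ge12M\kappa^2Ak\lambda_0/n$ for a constant $A\ge1$. Then $\sum_j\lambda_j\delta_j(q)^2\ge2Ak\lambda_0$ for every $q$.

Cells with $\lambda_j<\lambda_0$ contribute at most $k\lambda_0$ to this sum. By (6),
$$
\min_qG(q)\ge cAk\lambda_0^{2M+2}=cA\sqrt{n\wedge k}.
$$
Also $\mathcal N\le k\wedge Mn$. For large $A$, Lemma 2 bounds the type II error by $\alpha/4+Me^{-n/6}\le\alpha/2$. Proposition 1 bounds the type I error. $\square$

### A.5 Upper bound in Theorem 2

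Use $k=h^{-d}$ cubes of side $h$, where
$$
1/h=\begin{cases}\lceil n^{2/(4s+d)}\rceil,&s\ge d/4,\\ \lceil n^{(2M+2)/\{4s+(2M+1)d\}}\rceil,&s<d/4.\end{cases}\tag{9}
$$
The claimed rate is $h^{2s}$. All $\lambda_j$ are of order $nh^d$. With $\Lambda=n(nh^d\wedge1)^{2M+1}$, substitution gives
$$
G(q)\asymp\Lambda h^d\sum_j\delta_j(q)^2,\qquad\Lambda h^{2s}\asymp\sqrt{\mathcal N}\asymp h^{-\min(2s,\,d/2)}\ge1 .
$$

The law of total covariance and the smoothness of $b_m$ give, uniformly in $j$ and $q$,
$$
\delta_j(q)=\frac{\int_{B_j}\gamma_q}{\sum_m\int_{B_j}p_m}+O(h^s).\tag{10}
$$
Under the null, some $q$ therefore has $G(q)\le C\Lambda h^{2s}$. By Lemma 2, the threshold $t=C'\Lambda h^{2s}$ has type I error at most $\alpha/4$ when $C'$ is large.

For general $q$, we have $\gamma_q=v_q\tau_q$, where $v_q\asymp1$ and $\tau_q$ varies by $O(h^s)$ on each cube. So (10) implies $|\tau_q|\le C|\delta_j(q)|+Ch^s$ on $B_j$. Consequently,
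$$
V(q)=\int v_q\tau_q^2\le C\,G(q)/\Lambda+Ch^{2s}.
$$
If $I_X^*\ge Ah^{2s}$ with $A$ large, then $\min_qG(q)\ge cA\Lambda h^{2s}$. Lemma 2 bounds the type II error by $\alpha/2$. $\square$

### A.6 Upper bound in Theorem 3

Here constants do not depend on $M$. Let $\tilde w_j=1/(1+N''_{1j})$ use the third fold of source 1 only, and consider
$$
\tilde T=\min_q\sum_j\tilde w_j(q^\top S_j)^2 .
$$
Define
$$
E_1=\sum_{m,j}\tilde w_j(S_{mj}-\mu_{mj})^2,\qquad E_2=\sum_j\lambda_{1j}\mathbf 1\{1+N''_{1j}>4\lambda_{1j}\}.
$$
By (4) and Lemma 1, $\mathbb E(S_{mj}-\mu_{mj})^2\le13\lambda_{mj}$, so $\mathbb EE_1\le13\kappa Mk$. Each summand of $E_2$ has mean at most one, by Chebyshev's inequality when $\lambda_{1j}>1$. Hence $E_1,E_2\le C_1Mk$ with probability at least $1-\alpha/4$.

For every $q$, the square roots of $\sum_j\tilde w_j(q^\top S_j)^2$ and $\sum_j\tilde w_j(q^\top\mu_j)^2$ differ by at most $\sqrt{E_1}$. Under the null this gives $\tilde T\le E_1$. In general, (3) gives
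$$
\frac n6V(q)\le\kappa^2\sum_j\frac{(q^\top\mu_j)^2}{\lambda_{1j}}\le4\kappa^2\sum_j\tilde w_j(q^\top\mu_j)^2+\kappa^4E_2 .
$$
Rejecting when $\tilde T>C_1Mk$ therefore has total error at most $\alpha/2+Me^{-n/6}\le\alpha$ against $I_X^*\ge CMk/n$. $\square$

## Appendix B. Moment matching

### B.1 Proof of Lemma 3

Fix a set $\mathcal U\subset[1,1+\eta]$ of $4M+3$ points. Let $\Theta=\{\theta\in\mathcal B:u\in\mathcal U^M\}$ and $\Theta_0=\Theta\cap\mathcal B_0$. Since $e_m=\eta$ is fixed, the variables are $(u,\beta,a)$.

*Step 1. A polynomial $P$ of degree at most $2M+1$ that is nonnegative on $\Theta$ and zero on $\Theta_0$ is the zero polynomial.*

Put $Q=\prod_mu_m$ and
$$
F=Q\sum_m\Gamma_m=Qa_1+H,\qquad H=Q\sum_{m\ge2}a_m-\eta\sum_m\beta_m\prod_{l\ne m}u_l .
$$
Then $\deg F=M+1$. No $u_m$ divides $H$, because setting $u_m=0$ leaves $-\eta\beta_m\prod_{l\ne m}u_l$. Thus $F$ is primitive as a polynomial in $a_1$ over the ring $\mathcal R=\mathbb R[u,\beta,a_2,\dots,a_M]$.

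Let $u\in\mathcal U^M$, and let $(\beta,a_2,\dots,a_M)$ be near zero. The root $a_1=-H/Q$ then lies in $(-\eta,\eta)$. It is an interior minimum of $P$ in the variable $a_1$, so both $P$ and $\partial P/\partial a_1$ vanish there.

Substitute $a_1=-H/Q$ into these two polynomials and multiply by $Q^{2M+1}$. The results lie in $\mathcal R$ and have degree at most $4M+2$ in each $u_m$. They vanish on the product of $\mathcal U^M$ with an open set, so they vanish identically.

Therefore $F^2$ divides $P$ over the fraction field of $\mathcal R$. By Gauss's lemma, it divides $P$ in $\mathcal R[a_1]$. Since $\deg F^2=2M+2$, we conclude that $P=0$.

*Step 2. Separation.* Let $\Phi(\theta)$ list all monomials of degree at most $2M+1$, together with the indicators $\mathbf 1\{u=u'\}$ for $u'\in\mathcal U^M$. Let $\mathcal C$ and $\mathcal C_0$ be the convex hulls of $\Phi(\Theta)$ and $\Phi(\Theta_0)$. Both are compact.

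Suppose that $\mathcal C_0$ misses the relative interior of $\mathcal C$. Then some supporting hyperplane of $\mathcal C$ contains $\mathcal C_0$ but not $\mathcal C$ (Rockafellar, 1970, Theorem 11.6). It gives a function $\varphi(u)+P(\theta)$, with $\deg P\le2M+1$, that is nonnegative on $\Theta$, zero on $\Theta_0$, and not identically zero on $\Theta$.

Absorb into $\varphi$ all monomials of $P$ that involve only $u$. Every point of $\Theta$ with $\beta=a=0$ lies in $\Theta_0$, so $\varphi=0$ on $\mathcal U^M$. Step 1 then gives $P=0$, a contradiction.

*Step 3. The priors.* Choose $x\in\mathcal C_0$ in the relative interior of $\mathcal C$, and write $x=\int\Phi\,d\nu_0$ with $\nu_0$ a probability measure on $\Theta_0$. Let $\sigma$ be uniform on $\Theta$. Because $x$ is relatively interior, there are $\epsilon>0$ and a probability measure $\sigma'$ on $\Theta$ such that
$$
\nu_1=\epsilon\sigma+(1-\epsilon)\sigma'\quad\text{satisfies}\quad\int\Phi\,d\nu_1=x .
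$$
The two priors have the same moments and the same law of $u$.

Under $\sigma$, the $a_m$ are independent and uniform given $(u,\beta)$. Hence $\int\Gamma\Gamma^\top d\nu_1\succeq(\epsilon\eta^2/3)\,\mathrm{Id}$. Averaging each prior with its image under $(\beta,a)\mapsto(-\beta,-a)$ preserves all these properties. $\square$

### B.2 Proof of Lemma 4

Let $P$ be a polynomial on $\mathbb R^{4M}$ of degree at most $M-1$, with $|P|\le1$ on $\mathcal K_0$. We claim that $|P(\vartheta\theta^*)|\le2$. Write $P=\sum_iP_i$, with $P_i$ homogeneous of degree $i$.

*Step 1. Homogeneous parts.* A polynomial $g$ of degree below $M$ satisfies Markov's inequality $\|g'\|_\infty\le2M^2\|g\|_\infty$ on $[0,1]$. Applying this repeatedly to $r\mapsto P(r\theta)$ gives $|P_i|\le(2M^2)^i$ on $\mathcal B_0$.

*Step 2. Extrapolation.* For $A\subseteq[M]$, let $\theta^A$ be $\theta^*$ with $u_m$ replaced by $\mathbf 1\{m\in A\}$. If $A\ne[M]$, choose $m_0\notin A$ and consider the curve
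$$
u_m=1+r\mathbf 1\{m\notin A\},\quad e_m=\eta,\quad a_m=-\eta r,\quad\beta_m=-Mr(1+r)\mathbf 1\{m=m_0\}.
$$
It lies in $\mathcal B_0$ for $0\le r\le r_0=\eta/(2M)$, and it equals $\theta^A$ at $r=-1$. Along it, $P_i$ has degree at most $2i$ in $r$. The extremal property of Chebyshev polynomials gives
$$
|P_i(\theta^A)|\le(2+4/r_0)^{2i}(2M^2)^i\le(162M^4/\eta^2)^i .
$$

*Step 3. Inclusion–exclusion.* Each monomial of $P_i$ involves at most $i$ of the variables $u_m$. Möbius inversion therefore gives
$$
P_i(\theta^*)=\sum_{A'\subseteq[M]:\,|A'|\le i}\ \sum_{A\subseteq A'}(-1)^{|A'\setminus A|}P_i(\theta^A).
$$
There are at most $(3M)^i$ terms, and each has $A\neq[M]$ because $i<M$. Thus $|P_i(\theta^*)|\le(486M^5/\eta^2)^i$. Summing $\vartheta^i|P_i(\theta^*)|$ over $i$ proves the claim.

*Step 4. Duality.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $\mathcal K_0$, of total variation at most 2, such that $\int P\,d\sigma=P(\vartheta\theta^*)$ whenever $\deg P\le M-1$.

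Taking $P=1$ shows that the masses satisfy $|\sigma_+|=1+|\sigma_-|\le3/2$. The required priors are $\nu_0=\sigma_+/|\sigma_+|$ and $\nu_1=(\delta_{\vartheta\theta^*}+\sigma_-)/|\sigma_+|$. $\square$

## Appendix C. Lower bounds

### C.1 Reduction to Poisson experiments

Consider two priors on finite measures $(\Xi_1,\dots,\Xi_M)$, all with total masses $|\Xi_m|\ge2n$. Put $\mathbb P^{(m)}=\Xi_m/|\Xi_m|$. Under prior $i\in\{0,1\}$, let $\mathbb Q_i$ be the marginal law of conditionally independent Poisson processes with intensities $\Xi_m$.

**Lemma 5.** *Suppose the normalized sources always belong to $\mathcal P$. Suppose that $I_X^*=0$ under prior 0, and that $I_X^*\ge\varepsilon$ with probability at least $7/8$ under prior 1. If $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/8$ and $Me^{-n/4}\le1/8$, then $\varepsilon_n^*(\mathcal P)\ge\varepsilon$.*

*Proof.* Except with probability $Me^{-n/4}$, every process has at least $n$ points. Choosing $n$ of them at random then gives independent samples from the $\mathbb P^{(m)}$. If some process has fewer points, do not reject. A test with total error at most $1/2$ would thus distinguish $\mathbb Q_0$ from $\mathbb Q_1$ with total error at most $3/4$. The total variation bound forces an error of at least $7/8$. $\square$

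We use two standard facts. First, suppose $\mathbb Q_0$ and $\mathbb Q_1$ are products of at most $k$ blocks, each with chi-squared divergence at most $1/(20k)$. Then
$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\tfrac12(e^{1/20}-1)^{1/2}<1/8.\tag{11}
$$
Second, let $\mathcal L,\mathcal L'$ be the likelihood ratios of Poisson processes with intensity densities $\xi,\xi'$, relative to one with density $\xi_0>0$. Under the latter,
$$
\mathbb E(\mathcal L\mathcal L')=\exp\int\frac{(\xi-\xi_0)(\xi'-\xi_0)}{\xi_0}.\tag{12}
$$
Below, $\theta^\circ$ has coordinates $(1,0,0,0)$ in every source.

### C.2 Lower bounds in Theorems 1 and 3

Let $\nu_0,\nu_1$ come from Lemma 3, with $D=2M+2$, or from Lemma 4, with $D=M$. In both cases their moments of degree below $D$ agree. Put
$$
\pi=\frac{n\wedge k}{2k},\qquad\lambda=\min\Big\{\frac nk,\ e^{-6}\Big(\frac{n\wedge k}{k^2}\Big)^{1/(2D)}\Big\}.
$$

*The priors.* We specify intensities through (7). Stratum $k$ has parameter $2n\theta^\circ$. Independently, each other stratum $j$ is:

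- *heavy*, with probability $\pi$, and then has parameter $\theta^\circ$;
- *light* otherwise, and then has parameter $\lambda\theta_j$ with $\theta_j\sim\nu_i$.

Within a stratum, the intensities of any two pairs $(m,x)$ have ratio at most $(1+2\eta)/(1-\eta)$. The total masses have ratios at most $1+\eta$. So Assumption 1 holds after normalization. Under prior 0, (2) holds with $q_m\propto|\Xi_m|$.

*Indistinguishability.* Let $H$ be the law of the counts in a heavy stratum, and let $L_i$ be their marginal law in a light stratum. The null law of a stratum is at least $\pi H$. Its chi-squared divergence therefore satisfies
$$
\chi^2\le\pi^{-1}\int\frac{(dL_1-dL_0)^2}{dH}=\pi^{-1}\Psi(\lambda,\lambda),
$$
where, by (12),
$$
\Psi(\zeta,\zeta')=\iint\exp\{(\zeta\theta-\theta^\circ)^\top(\zeta'\theta'-\theta^\circ)\}\,d(\nu_1-\nu_0)(\theta)\,d(\nu_1-\nu_0)(\theta').
$$

The function $\Psi$ is entire. In the integrand, the coefficient of $\zeta^i\zeta'^{\,l}$ is a polynomial of degree $i$ in $\theta$ and degree $l$ in $\theta'$. It integrates to zero unless $i,l\ge D$. Hence $\zeta\mapsto\Psi(\zeta,\zeta)$ vanishes to order at least $2D$ at zero.

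The four coordinates of each source have Euclidean norm below $1.2$. So $|\Psi(\zeta,\zeta)|\le4e^{5M}$ for complex $|\zeta|\le1$. The Schwarz lemma gives $\Psi(\lambda,\lambda)\le4e^{5M}\lambda^{2D}$. Since $D\ge M$,
$$
k\chi^2\le\frac{8k^2}{n\wedge k}e^{5M}\lambda^{2D}\le8e^{5M-12D}<\frac1{20}.
$$
Thus (11) applies.

*Separation.* The expected number of heavy strata is at most $n/2$. With probability at least $15/16$ there are at most $8n$ of them, and then $|\Xi_m|\le12n$ for all $m$.

Let $W(q,\theta)=\{q^\top\Gamma(\theta)\}^2/(q^\top u)$, with $W(q,0)=0$. This is homogeneous of degree one in each argument. With $\tilde q_m=q_m/|\Xi_m|$, equations (1) and (3) give $V(q)\ge\sum_{j\text{ light}}W(\tilde q,\lambda\theta_j)$. On the event above,
$$
I_X^*\ge\frac\lambda{12n}\min_{q\in\Delta^M}\sum_{j\text{ light}}W(q,\theta_j).\tag{13}
$$

For Theorem 1, the matrices $\mathbf 1\{j\text{ light}\}\Gamma(\theta_j)\Gamma(\theta_j)^\top$ are independent and bounded. Under prior 1 their common mean dominates $\frac12\int\Gamma\Gamma^\top d\nu_1$. By Chebyshev's inequality, for large $k$ their sum dominates $ck\,\mathrm{Id}$ with probability at least $15/16$. Since $q^\top u\le2$ and $\|q\|_2^2\ge1/M$, (13) gives $I_X^*\ge ck\lambda/n\ge c'\,r_M(n,k)$.

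For Theorem 3, each of the first $k-1$ strata is light with $\theta_j=\vartheta\theta^*$ with probability at least $1/3$. Once $k$ exceeds an absolute constant, there are at least $k/4$ such strata with probability at least $15/16$. Each has $W(q,\theta_j)=\vartheta\eta^2$ for every $q$. Therefore
$$
I_X^*\ge\frac{\vartheta\eta^2k\lambda}{48n}\ge\frac c{M^5}\min\Big\{1,\frac{k^{1-1/M}}n\Big\},
$$
with $c$ depending only on $\kappa$. Lemma 5 completes both proofs. $\square$

### C.3 Lower bound in Theorem 2

Use the $k=h^{-d}$ cubes from (9). Let $\phi$ be the distance to the boundary on the unit cube, and let $\phi_j$ be its copy on $B_j$, obtained by translating and rescaling the argument. Put $\lambda=2nh^d$ and $\rho=c_1h^s$, where $c_1\le L\wedge1$ is a small constant.

Given parameters $\theta_j$, source $m$ has intensity density
$$
\frac n2\big\{u_m+xe_m+\rho\phi_j(z)(y\beta_m+xy\,a_m)\big\},\qquad z\in B_j,
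$$
with coordinates taken from $\theta_j$.

**The case $s<d/4$.** Draw the $\theta_j$ independently from the prior $\nu_i$ of Lemma 3. Here $\lambda\le2$.

*Membership in the model.* The total masses lie in $[2n,3n]$. Overlap and the density bounds follow from the choice of $\eta$. On each cube, $v_m$ is constant, while $b_m$ and $\gamma_m$ are multiples of $\rho\phi_j$. Also $|\beta_m/u_m|\le1$ and $|\Gamma_m|\le2\eta\le u_m-\eta^2/u_m$.

Hence every $b_m$ and every $\tau_q$ has the form $\rho\sum_jt_j\phi_j$ with $|t_j|\le1$. Such a function is $(\rho/h)$-Lipschitz and bounded by $\rho/2$, so it is $s$-Hölder with constant $c_1$.

*Separation.* Under prior 0, (2) holds with $q_m\propto|\Xi_m|$. Under prior 1, the argument for (13) gives
$$
I_X^*\ge\tfrac23\rho^2\|\phi\|_2^2\,h^d\min_q\sum_jW(q,\theta_j)\ge c\rho^2
$$
with probability at least $7/8$ when $n$ is large.

*Indistinguishability.* Let $Q_i$ be the marginal law on one cube. Let $R$ be the Poisson law with density $n/4$ for every $(m,x,y)$. All our intensity densities are at least $n/4$, and their total mass exceeds that of $R$ by at most $M\lambda$. So $dQ_0/dR\ge e^{-M\lambda}$. By (12),
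$$
\chi^2(Q_1\|Q_0)\le e^{M\lambda(1+2\eta^2)}\sum_{i,l\ge0}\frac{(2\lambda)^{i+l}(\rho\|\phi\|_2)^{2l}}{i!\,l!}\,J_{il},
$$
where
$$
J_{il}=\iint\Big\{\sum_m(u_m-\tfrac12)(u_m'-\tfrac12)\Big\}^i(\beta^\top\beta'+a^\top a')^l\,d(\nu_1-\nu_0)(\theta)\,d(\nu_1-\nu_0)(\theta').
$$

Lemma 3 gives $J_{il}=0$ in three cases: for $l=0$ by the common law of $u$, for $l=1$ by symmetry, and for $i+l\le2M+1$ by moment matching. Otherwise $|J_{il}|\le4M^{i+l}$. Therefore
$$
k\chi^2\le Ch^{-d}\lambda^{2M+2}\rho^4\le Cc_1^4\,n^{2M+2}h^{4s+(2M+1)d}\le Cc_1^4 .
$$
For small $c_1$, (11) and Lemma 5 give $\varepsilon_n^*\ge ch^{2s}$.

**The case $s\ge d/4$.** Under prior 0, take $\theta_j=\theta^\circ$. Under prior 1, use coordinates $(1,0,0,\sigma_j\eta)$ in every source, with independent uniform signs $\sigma_j$. Both priors lie in the model, and $I_X^*=\eta^2\rho^2\|\phi\|_2^2$ under prior 1.

By (12), each cube has $\chi^2=\cosh(M\lambda\eta^2\rho^2\|\phi\|_2^2)-1$. Since $\lambda\rho^2\le2c_1^2h^{d/2}$, we again have $k\chi^2\le Cc_1^4$, and Lemma 5 applies. $\square$

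## Appendix D. Remaining proofs

**Proof of Corollary 1.** Statement 2 is equivalent to $r_M(n,k)=O(n^{-1/2})$.

Given an interval as in statement 1, reject when its upper endpoint exceeds $Cn^{-1/2}$. The type I error is at most $2\alpha$, and the type II error against $I_X^*\ge2Cn^{-1/2}$ is at most $\alpha$. Since $3\alpha\le1/2$, Theorem 1 gives statement 2.

Conversely, let Algorithm 1 have total error at most $\alpha$ at separation $\varepsilon=Cr_M(n,k)$. Report $[0,1]$ if it rejects and $[0,\varepsilon]$ otherwise. This interval satisfies statement 1. $\square$

**Proof of Proposition 2.** Now $\lambda_{mj}$ does not depend on $m$. Run Algorithm 1 with $U_{mj}=S_{mj}$. By Appendix A.1,
$$
\mathbb EU_j=(1-e^{-\lambda_{1j}})\mu_j,\qquad\operatorname{Var}(U_{mj})\le C\lambda_j(\lambda_j\wedge1).
$$
Under the null, $\mathbb E(q^\top U_j)^2\le12\lambda_j$ still holds in the discrete model. The arguments of Appendices A.2–A.5 therefore apply with $M$ replaced by 1 in all exponents.

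For the lower bound, take all sources to be identical. This is the single-source problem with $Mn$ observations. $\square$

**Proof of the claim in Remark 3.** Fix $q$ and $z$, and put $p_q=\sum_mq_mp_m(z)$. Write the predictor in source $m$ as $\operatorname{logit}b_m(z)+x\tau+g_m$. The weighted logistic reward at $z$ is
$$
\tau\gamma_q-\sum_{m,x}q_m\,p_m(x,z)\,K_m(x\tau+g_m),
$$
where $K_m$ is the first-order Taylor remainder of $\log(1+e^u)$ at $\operatorname{logit}b_m(z)$. It satisfies $c\min(t^2,|t|)\le K_m(t)\le t^2/8$.

Taking $g_m=0$ shows that the supremum of the reward is at least $2\gamma_q^2/p_q$.

For the reverse bound, note that $\max_x|x\tau+g_m|\ge|\tau|$. By overlap, the reward is at most $\tau\gamma_q-c'p_q\min(\tau^2,|\tau|)$. If $|\gamma_q|\le c'p_q$, this is at most $\gamma_q^2/(4c'p_q)$. Otherwise, the reward is at most $p_q\log2\le C\gamma_q^2/p_q$.

Integrating over $z$, minimizing over $q$, and using (3) and the minimax theorem proves the claim, with constants depending only on $\kappa$. $\square$
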